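# Extracting Fewer Nonnegative Sources Than Are Present by the Determinant Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**—The determinant measure $D(\mathbf Y)=\det(\mathbf{YY}^T)$ can be maximized over $n$ nonnegative outputs even when the observations contain $N>n$ sources. We ask when the outputs are then $n$ true sources. The mixtures are assumed noiseless, with unit-sum sources and a mixing matrix of full column rank. First, we give an explicit necessary condition for the cone of the source samples to guarantee extraction, whatever the source correlations. For large $N$, this condition is also sufficient if $N-n\ge\sqrt N+\frac14\ln N$, and the bound cannot be lowered by 3. Second, for all $2\le n<N$, a uniform purity of $1/\sqrt{n-1}$ guarantees extraction, and no smaller value does. The known purity threshold for complete separation is thus governed by the number of outputs. Finally, under the explicit condition and with one sufficiently mixed initial output, exact row-by-row maximization returns true sources after one sweep. The guarantees allow sources without pure samples when $n\ge3$.

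**Index Terms**—Blind source extraction, determinant measure, identifiability, nonnegative sources, uniform purity.

## I. Introduction

Nonnegative blind source separation (NBSS) recovers nonnegative signals from their linear mixtures. Determinant criteria are attractive for this task because they allow dependent sources. The volume maximization method in [2] uses a square unmixing matrix, so the data must first be reduced to as many channels as there are outputs. Yang *et al.* [1] instead maximize the D-measure of the outputs, which needs no such reduction. Their model therefore remains meaningful when there are $N$ sources but only $n<N$ outputs. Their identifiability theorem, however, takes $n=N$, and its hypothesis amounts to a pure sample for every source.

For $n=N$, pure samples have since been replaced by the sufficiently scattered condition [3], [4]. Lin *et al.* [5] showed that a uniform purity above $1/\sqrt{N-1}$ identifies the minimum-volume enclosing simplex. Fu *et al.* [6] treated unit-sum sources, which is the square case of the model in [1]. Later work covers noise [7] and determinant maximization over other constraint sets [8], [9]. All of these results fit as many components as there are sources.

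Partial recovery has been studied in other settings. The contrasts in [10] extract several sources simultaneously, but they rely on independence. The partial identifiability results in [11] concern individual factors of a complete factorization. Neither applies to the D-measure with $n<N$.

On the algorithmic side, alternating volume maximization is known to finish in one cycle when pure samples exist [12]. Some data without pure samples can be handled by a different method, based on intersecting faces [13].

In this paper, we ask whether the $n$ sparsest nonnegative outputs are $n$ of the sources. With pure samples, the answer follows from convexity. Without them, an output may subtract one source from others, and the objective depends on the source correlations, which cancel when $n=N$. We control this dependence through the sum of the absolute maximal minors of the global matrix.

The resulting condition is necessary for any guarantee based on the cone of the source samples. It is also sufficient once slightly more than $\sqrt N$ sources are left out. We further extend the purity threshold of [5], in the normalization of [1] and [6], to every $2\le n<N$. To our knowledge, these are the first guarantees for this criterion with $n<N$ and no pure samples. The same condition gives one-sweep recovery by the iteration of [1], with exact updates and a suitable start, including the case $n=N$.

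Section II presents the model and the results, Section III gives examples, and Section IV concludes. The proofs are in the appendices. We use the following notation.

| Symbol | Meaning |
|---|---|
| $\mathbf 1$, $\mathbf e_l$ | all-one column vector, $l$th unit row vector |
| $\mathbf g_i$, $\mathbf s_i$ | $i$th rows of $\mathbf G$ and $\mathbf S$ |
| $\mathbf S_I$, $\mathbf G_{:I}$ | rows of $\mathbf S$ and columns of $\mathbf G$ indexed by $I$ |
| $\lVert\mathbf g\rVert_{(k)}$ | sum of the $k$ largest absolute entries of $\mathbf g$ |
| $\ell(\mathbf G)$ | sum of the absolute maximal minors of $\mathbf G$ |

## II. Source Extraction Based on the D-Measure

Consider $m$ observations of $N$ sources over $K$ samples, and $n$ outputs:

$$\mathbf X=\mathbf{AS},\qquad \mathbf Y=\mathbf{WX}=\mathbf{GS},\qquad \mathbf G=\mathbf{WA}\in\mathbb R^{n\times N}.\tag{1}$$

Throughout, $2\le n\le N$, and $d=N-n$ is the number of sources left out. We assume the following.

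A1) $\mathbf S$ is nonnegative, has rank $N$, and satisfies $\mathbf{S1}=\mathbf 1$.

A2) $\mathbf A$ is nonnegative and has rank $N$, and the observations are scaled so that $\mathbf{X1}=\mathbf 1$.

All conditions below refer to the normalized sources. This matters because scattering conditions are not preserved when sources are rescaled unequally [9].

### A. Extraction model

The model of [1] maximizes $D(\mathbf{WX})$ subject to $\mathbf{WX}\ge0$ and $\mathbf{W1}=\mathbf 1$. Since $\mathbf{A1}=\mathbf 1$ and $\mathbf A$ has full column rank, it is equivalent to

$$\text{maximize } D(\mathbf{GS})\quad\text{s.t.}\quad \mathbf g_1,\dots,\mathbf g_n\in\mathcal P=\{\mathbf g:\mathbf{gS}\ge0,\ \mathbf{g1}=1\}.\tag{2}$$

The set $\mathcal P$ is a polytope containing $\mathbf e_1,\dots,\mathbf e_N$. Let $\mathcal C(\mathbf S)$ be the cone generated by the columns of $\mathbf S$. By Farkas' lemma,

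$$\mathbf x\in\mathcal C(\mathbf S)\iff \mathbf{gx}\ge0\ \text{ for all }\mathbf g\in\mathcal P.\tag{3}$$

In particular, $\mathbf 1$ is an interior point of $\mathcal C(\mathbf S)$.

Pure samples, scattering and purity all require this cone to be large, and they place no separate restriction on the correlations. The following definition describes guarantees of that kind.

**Definition 1:** The cone $\mathcal C(\mathbf S)$ is *$n$-identifying* if, for every $\mathbf S'$ satisfying A1) with $\mathcal C(\mathbf S')\supseteq\mathcal C(\mathbf S)$, every maximizer of (2) for $\mathbf S'$ outputs $n$ distinct rows of $\mathbf S'$.

The extracted sources are then a subset of size $n$ with the largest D-measure.

### B. Extraction condition

The outputs can be compared with subsets of the sources as follows.

**Lemma 1:** For every $\mathbf G\in\mathbb R^{n\times N}$,

$$\sqrt{D(\mathbf{GS})}\le\sum_{|I|=n}|\det\mathbf G_{:I}|\sqrt{D(\mathbf S_I)},\tag{4}$$

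with equality only if at most one minor $\det\mathbf G_{:I}$ is nonzero.

*Proof:* See Appendix A. ∎

It is therefore useful to know when $\ell(\mathbf G)\le1$. If $n-1$ rows of $\mathbf G$ are distinct unit vectors, then $\ell(\mathbf G)$ is a sum of $d+1$ absolute entries of the remaining row. This leads to our condition.

**Proposition 1:** The following statements are equivalent.

c1) $\|\mathbf g\|_{(d+1)}\le1$ for all $\mathbf g\in\mathcal P$.

c2) $\mathcal C(\mathbf S)$ contains every vector in $\{0,1,2\}^N$ with exactly $n-1$ ones.

c3) $\mathcal C(\mathbf S)$ contains every such vector with at most $n-2$ twos.

*Proof:* See Appendix A. ∎

We call this the *extraction condition* $E_n$. By c1), $E_n$ implies $E_{n+1}$. By c3), $E_2$ is the pure-sample assumption. Also, for fixed $n$, the condition can be tested on a given $\mathbf S$ by $O(N^{2n-3})$ linear programs.

### C. Source identifiability

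Although $E_n$ constrains only one output at a time, it decides the global problem when enough sources are left out.

**Theorem 1 (Exact Criterion):**

1) If $E_n$ fails, there is a matrix $\mathbf S'$ satisfying A1), with $K+n$ samples and $\mathcal C(\mathbf S')=\mathcal C(\mathbf S)$, for which no set of $n$ sources maximizes (2).

2) Suppose that

$$\binom Nn N^n\le(N-n+1)^{2n}.\tag{5}$$

Then $\mathcal C(\mathbf S)$ is $n$-identifying if and only if $E_n$ holds.

*Proof:* See Appendix B. ∎

For example, (5) holds for $(N,n)=(7,3)$, $(15,10)$ and $(100,88)$. For large $N$, the next theorem determines the range of the criterion, apart from at most three values of $n$.

**Theorem 2 (Range of the Criterion):** Let $\psi(N)=\sqrt N+\frac14\ln N$. For all sufficiently large $N$:

1) If $d\ge\psi(N)$, then (5) holds.

2) If $0\le d\le\psi(N)-3$, there is a matrix satisfying A1) and $E_n$ for which no set of $n$ sources maximizes (2).

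*Proof:* See Appendix C. ∎

Purity assumptions give guarantees that do not need (5). Define

$$\mathcal K_2(\gamma)=\{\mathbf x\ge0:\|\mathbf x\|_2\le\gamma\|\mathbf x\|_1\},\qquad \mathcal K_\infty(\beta)=\{\mathbf x\ge0:\|\mathbf x\|_\infty\le\beta\|\mathbf x\|_1\}.$$

The inclusion $\mathcal K_2(\gamma)\subseteq\mathcal C(\mathbf S)$ says that the uniform purity of [5] is at least $\gamma$.

**Theorem 3 (Sharp Purity Thresholds):** The cone $\mathcal C(\mathbf S)$ is $n$-identifying in each of the following cases.

1) $2\le n<N$ and $\mathcal C(\mathbf S)\supseteq\mathcal K_2(1/\sqrt{n-1})$.

2) $3\le n\le N-3$ and $\mathcal C(\mathbf S)\supseteq\mathcal K_\infty(2/(n+1))$.

For every such pair $(N,n)$, the statement becomes false if its constant is decreased.

*Proof:* See Appendix D. ∎

**Corollary 1 (Sparse Samples):** Let $2\le r\le N$ and $\Lambda\ge1$. Suppose that every set of $r$ sources is the support of a column of $\mathbf S$ whose nonzero entries differ by a factor of at most $\Lambda$. Then $\mathcal C(\mathbf S)$ is $n$-identifying whenever

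$$2\Lambda(r-1)+1\le n\le N-3.$$

*Proof:* See Appendix D. ∎

*Remark 1:* The constants in Theorem 3 do not depend on $N$, and they increase as $n$ decreases. Asking for fewer sources thus requires purer data.

*Remark 2:* Necessity in Theorem 1 concerns the cone. A particular $\mathbf S$ with favorable correlations may be extracted even though $E_n$ fails.

### D. Recovery by the row-by-row algorithm

The iterative sparseness maximization (ISM) of [1] updates rows $1,\dots,n$ cyclically. We consider *exact ISM*. It starts from a matrix $\mathbf G$ of rank $n$ with unit row sums, which need not be feasible. Each update replaces one row by a vertex of $\mathcal P$ that maximizes $D$ with the other rows fixed. Such a vertex exists because $D$ is convex in each row.

**Theorem 4 (One-Sweep Recovery):** Suppose that $E_{r+1}$ holds, where $1\le r<n\le N$.

1) If every entry of the initial row $\mathbf g_n$ is smaller than $1/(2r)$, then exact ISM outputs $n$ distinct sources after its first sweep and after every later update.

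2) If the initial rows are independent and uniform on $\mathcal P$, this conclusion holds with probability at least

$$1-N\exp\left(2r-\frac N{2r}\right).\tag{6}$$

*Proof:* See Appendix E. ∎

*Remark 3:* The random start does not require $\mathbf A$. It is the uniform distribution on the nonnegative unit-sum signals in the row space of $\mathbf X$.

*Remark 4:* For $n=N$, an update maximizes the absolute value of a linear function, so Theorem 4 gives complete separation with $2N$ linear programs. For $n<N$, an update is a nonconvex quadratic program, which we assume is solved globally. The sources found in that case need not be the subset with the largest D-measure.

## III. Illustrative Examples

### A. Samples with $r$ active sources

Let $2\le r<N$, and let the columns of $\mathbf S$ be the equally scaled indicators of all sets of $r$ sources. No sample is pure. Lemma 5 in Appendix D gives $\mathcal C(\mathbf S)=\mathcal K_\infty(1/r)$, so $E_n$ holds exactly when $n\ge2r-1$. By Theorem 1 and Corollary 1, for $2\le n\le N-3$, the cone is $n$-identifying if and only if $n\ge2r-1$.

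For pairs of $N=100$ sources, $E_3$ holds. By (6), one sweep from a uniform start fails with probability at most $100e^{-21}<10^{-7}$, for any $3\le n\le100$.

### B. Too few sources left out

Take the pair matrix with $N=4$ and $n=3$. Again $E_3$ holds. The four signals $\frac12\sum_j\mathbf s_j-\mathbf s_l$ are feasible, and none is a source. Any three of them have Gram matrix $(2\mathbf I+\mathbf{11}^T)/9$, as do any three sources. Hence the cone is not 3-identifying.

### C. Comparison with dimension reduction

Let $\mathbf A$ have positive entries and let $n<N$. By Perron's theorem, the leading left singular vector of $\mathbf X$ is positive. The leading principal signal therefore involves all $N$ sources, and the row space of the rank-$n$ truncated singular value decomposition is not spanned by $n$ sources. No linear unmixing after this truncation can return $n$ sources exactly. Under Theorem 3, model (2) does.

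## IV. Conclusion

For noiseless mixtures of full column rank, the D-measure can extract some of the sources without pure samples or independence. The sharp uniform purity for $2\le n<N$ outputs is $1/\sqrt{n-1}$. When (5) holds, the cones that guarantee extraction are exactly those satisfying $E_n$. For large $N$, this characterization breaks down at $N-n=\sqrt N+\frac14\ln N+O(1)$. An explicit characterization below that threshold, and the effect of noise, are not settled here.

## Appendix A: Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Let $\omega(\mathbf Y)$ be the vector of $n\times n$ minors of $\mathbf Y$. The Cauchy–Binet formula gives

$$D(\mathbf Y)=\|\omega(\mathbf Y)\|_2^2,\qquad \omega(\mathbf{GS})=\sum_I\det(\mathbf G_{:I})\,\omega(\mathbf S_I).$$

Thus (4) is the triangle inequality. Since $\mathbf S$ has a right inverse, so does its $n$th compound matrix. The rows $\omega(\mathbf S_I)$ of that matrix are therefore linearly independent, and equality allows at most one nonzero term. ∎

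*Proof of Proposition 1.* The vectors in c2) are the vectors $\mathbf 1-\mathbf u$, where $\mathbf u\in\{0,\pm1\}^N$ has exactly $d+1$ nonzero entries. By (3), $\mathbf 1-\mathbf u\in\mathcal C(\mathbf S)$ if and only if $\mathbf{gu}\le1$ on $\mathcal P$. The maximum of $\mathbf{gu}$ over these $\mathbf u$ is $\|\mathbf g\|_{(d+1)}$. Hence c1) and c2) are equivalent, and they imply c3).

Assume c3) and let $\mathbf g\in\mathcal P$. The vectors without twos show that any $n-1$ entries of $\mathbf g$ have a nonnegative sum. So $\mathbf g$ has at most $n-2$ negative entries. A maximizing $\mathbf u$ can then be chosen with at most $n-2$ entries equal to $-1$, and c3) gives c1). ∎

## Appendix B: Proof of Theorem 1

We use one lemma to construct failures and another to prove recovery.

**Lemma 2:** Let $\mathbf G$ be feasible for (2). Suppose that $\mathbf U\in\mathbb R^{N\times n}$ has $\mathbf 1$ in its range and

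$$|\det(\mathbf{GU})|>\max_{|I|=n}|\det\mathbf U_I|.\tag{7}$$

Then there is a matrix $\mathbf S'$ satisfying A1), with $K+n$ columns and the same cone as $\mathbf S$, such that $D(\mathbf{GS}')>\max_I D(\mathbf S'_I)$.

*Proof.* Multiplying $\mathbf U$ on the right by an invertible matrix preserves (7), so we may assume $\mathbf{U1}=\mathbf 1$. Put

$$\mathbf V=\mathbf U\left(\tau\mathbf I+\frac{1-\tau}{n}\mathbf{11}^T\right).$$

For $\tau>0$, this matrix satisfies (7) and $\mathbf{V1}=\mathbf 1$. For small $\tau$, its columns are close to $\mathbf 1/n$ and hence lie in $\mathcal C(\mathbf S)$.

For $0<\varepsilon<1$, the matrix $\mathbf S'=[\varepsilon\mathbf S,\ (1-\varepsilon)\mathbf V]$ satisfies A1) and has the same cone and feasible set as $\mathbf S$. As $\varepsilon\to0$, we have $D(\mathbf{GS}')\to\det^2(\mathbf{GV})$ and $D(\mathbf S'_I)\to\det^2\mathbf V_I$. A small $\varepsilon$ proves the claim. ∎

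**Lemma 3:** Let $\mathcal B$ be a set of row vectors of Euclidean norm less than one, with

$$\mathcal P\subseteq\operatorname{conv}(\{\pm\mathbf e_1,\dots,\pm\mathbf e_N\}\cup\mathcal B).\tag{8}$$

Suppose that $\ell(\mathbf B)\le1$ whenever $1\le j\le n$ and $\mathbf B$ consists of $j$ vectors from $\mathcal B$ restricted to a common set of $j+d$ coordinates. Then $\mathcal C(\mathbf S)$ is $n$-identifying.

*Proof.* Enlarging the cone shrinks $\mathcal P$ and preserves (8), so it suffices to treat $\mathbf S$ itself.

We first show that $\ell(\mathbf G)\le1$ for feasible $\mathbf G$. Since $\ell$ is convex in each row, we may assume that $j$ rows lie in $\mathcal B$ and the others are signed unit vectors. If two of the latter share a coordinate, then $\ell(\mathbf G)=0$. Otherwise, expansion along these $n-j$ rows deletes them and their columns. This gives $\ell(\mathbf G)=\ell(\mathbf B)\le1$, or $\ell(\mathbf G)=1$ if $j=0$.

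Now let $\mathbf G$ be optimal. Its value is at least $\max_I D(\mathbf S_I)>0$. By Lemma 1, exactly one minor of $\mathbf G$ is nonzero, and it has absolute value one. By (8), each row has norm at most one, with equality only for a signed unit vector. Hadamard's inequality forces equality in every row. The row sums fix the signs, so the rows are distinct unit vectors. ∎

*Proof of Theorem 1.*

*i) Necessity:* If $E_n$ fails, then c3) fails. Hence $\mathbf{gu}>1$ for some $\mathbf g\in\mathcal P$ and some $\mathbf u\in\{0,\pm1\}^N$ with exactly $n-1$ zeros and at most $n-2$ negative entries. Relabel the sources so that the zeros come first.

Let $\mathbf G$ have rows $\mathbf e_1,\dots,\mathbf e_{n-1},\mathbf g$. Using unit vectors of $\mathbb R^n$, define the $l$th row of $\mathbf U$ as

$$\mathbf e_l\ \text{ if } l<n,\qquad \mathbf e_n\ \text{ if }u_l=1,\qquad \mathbf e_1+\mathbf e_2-\mathbf e_n\ \text{ if }u_l=-1.$$

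The last case occurs only when $n\ge3$. We have $\mathbf{U1}=\mathbf 1$, and the last column of $\mathbf U$ is $\mathbf u$. Thus $\det(\mathbf{GU})=\mathbf{gu}>1$. A nonzero maximal minor of $\mathbf U$ uses $n$ distinct rows among $\mathbf e_1,\dots,\mathbf e_n,\mathbf e_1+\mathbf e_2-\mathbf e_n$, so it equals $\pm1$. Lemma 2 proves part 1).

*ii) Sufficiency:* Assume $E_n$ and (5), and put $k=d+1$. Inequality (5) implies $d\ge1$ and $N<k^2$. Hence all vectors in $\mathcal B=\{\mathbf b:\|\mathbf b\|_\infty\le1/k\}$ have norm less than one.

We use the standard decomposition for the norm $\|\cdot\|_{(k)}$ [14]. Given $\mathbf g\in\mathcal P$, let $\tau$ be its $k$th largest absolute entry, and clip its entries to $[-\tau,\tau]$. The clipped vector lies in $k\tau\mathcal B$. The remainder has $\ell_1$ norm $\|\mathbf g\|_{(k)}-k\tau\le1-k\tau$. This proves (8).

For $\mathbf B$ as in Lemma 3, the Cauchy–Schwarz inequality, the Cauchy–Binet formula and Hadamard's inequality give

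$$\ell(\mathbf B)^2\le\binom{j+d}{j}\det(\mathbf{BB}^T)\le\binom{j+d}{j}\prod_{i=1}^j\|\mathbf b_i\|_2^2.\tag{9}$$

The right side is at most $e^{f(j)}$, where

$$f(x)=\sum_{i=1}^d\ln\left(1+\frac xi\right)+x\ln\frac{x+d}{(d+1)^2}.\tag{10}$$

Here $f(0)=f(1)=0$, and (5) says that $f(n)\le0$. Moreover,

$$(x+d)^2f''(x)=x+2d-\sum_{i=1}^d\left(\frac{x+d}{x+i}\right)^2$$

is increasing for $x\ge0$. So $f$ is concave up to some $x_0\ge0$ and convex afterwards. If $x_0\ge1$, concavity gives $f\le0$ on $[1,x_0]$. On $[\max(1,x_0),n]$, if this interval is nonempty, $f$ is convex and nonpositive at both ends. Therefore

$$f(n)\le0\ \Longrightarrow\ f\le0\text{ on }[1,n].\tag{11}$$

Thus $\ell(\mathbf B)\le1$, and Lemma 3 applies. ∎

## Appendix C: Proof of Theorem 2

**Lemma 4:** Every polytope $\mathcal Q\subseteq\{\mathbf g:\mathbf{g1}=1\}$ that contains $\mathbf e_1,\dots,\mathbf e_N$ is the feasible set $\mathcal P$ of a matrix satisfying A1).

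*Proof.* The cone $\{\mathbf x:\mathbf{gx}\ge0\text{ for all }\mathbf g\in\mathcal Q\}$ is polyhedral, lies in the nonnegative orthant, and has $\mathbf 1$ in its interior. Take finitely many generators, scaled down so that $\mathbf 1$ minus their sum remains in the cone. Use these generators and that difference as the columns of $\mathbf S$. Then A1) holds, and cone duality gives $\mathcal P=\mathcal Q$. ∎

*Proof of part 1).* For large $d$, let $M$ be the largest integer with $\psi(M)\le d$. Then $d=\psi(M)+o(1)$. Since $\binom Md\le(eM/d)^d$,

$$\begin{aligned}f(M-d)&\le d\ln\frac{eM}{d}-2(M-d)\ln\frac{d+1}{\sqrt M}\\&=\sqrt M\left(1+\tfrac12\ln M\right)-\sqrt M\left(2+\tfrac12\ln M\right)+o(\sqrt M)<0.\end{aligned}$$

The function $f$ depends only on $d$. By (11), inequality (5) holds for this $d$ and all $d+2\le N\le M$. Finally, $d\ge\psi(N)$ implies $N\le M$, and it forces $d$ to be large when $N$ is large. ∎

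*Proof of part 2).* Hadamard matrices are a familiar source of gaps between local and global determinant maximization; see, for example, [15]. Here we also need to bound their rectangular submatrices' minors.

Put $k=d+1$. Let $\mathbf H$ be a Hadamard matrix of order $h$, with $d+2\le h\le N$ and first row $\mathbf h_1=\mathbf 1^T$. Set $p=h-d$ and $a=1/k-1/h$. Let $\mathbf G_0$ have rows

$$\mathbf h_1/h,\qquad \mathbf h_1/h+a\mathbf h_i\quad(2\le i\le p),$$

and let $\mathbf U_0=[\mathbf h_1^T,\dots,\mathbf h_p^T]$. Then $\mathbf G_0\mathbf U_0$ is triangular, with determinant $(ah)^{p-1}$.

Complementary minors of the orthogonal matrix $\mathbf H/\sqrt h$ have equal absolute values. Applying Hadamard's inequality to the complementary $d\times d$ minor bounds every maximal minor of $\mathbf U_0$ by $h^{p/2}(d/h)^{d/2}$. The last factor is read as one when $d=0$.

Define the block diagonal matrices $\mathbf G=\mathbf G_0\oplus\mathbf I_{N-h}$ and $\mathbf U=\mathbf U_0\oplus\mathbf I_{N-h}$. The range of $\mathbf U$ contains $\mathbf 1$, and (7) holds provided that

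$$\Gamma=h^{-1/2}\left[\frac{\sqrt h}{k}\left(1-\frac kh\right)\right]^{p-1}\left(\frac hd\right)^{d/2}>1.\tag{12}$$

The rows of $\mathbf G_0$ sum to one and have absolute entries at most $1/k$. By Lemma 4, the convex hull of the unit vectors and the rows of $\mathbf G$ is the feasible set of some $\mathbf S$. This set satisfies c1). If (12) holds, Lemma 2 gives the required matrix.

It remains to choose $h$. Craigen [16] proved that a Hadamard matrix of order $2^tq$ exists for every odd $q$ and every $t\ge\frac23\log_2q+c$, with $c$ an absolute constant. Consequently, gaps between Hadamard orders near $x$ are $O(x^{2/5})$ [17, Lemma 1]. For large $d$, take the least Hadamard order with $\psi(h)\ge d+5/2$. Then $\psi(h)=d+5/2+o(1)$, so $h\le N$ whenever $\psi(N)\ge d+3$. Also $k=\sqrt h+\frac14\ln h-\frac32+o(1)$, and hence

$$\ln\Gamma=-\sqrt h\left(\tfrac14\ln h-\tfrac32\right)-\sqrt h+\tfrac14\sqrt h\ln h+o(\sqrt h)=\tfrac12\sqrt h+o(\sqrt h)>0.$$

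For each of the finitely many remaining $d$, a sufficiently large power of two satisfies (12). These orders are all at most $N$ once $N$ is large. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.*

*Case 1).* The dual of $\{\mathbf x:\mathbf 1^T\mathbf x\ge\sqrt{n-1}\|\mathbf x\|_2\}$ is $\{\mathbf b:\mathbf{b1}\ge\sqrt{d+1}\|\mathbf b\|_2\}$. Intersecting the first cone with the nonnegative orthant adds the orthant to its dual; see [7, Section 2.1]. Thus (8) holds with

$$\mathcal B=\{\mathbf b:\mathbf{b1}=1,\ \|\mathbf b\|_2^2\le1/(d+1)\}.$$

These vectors have norm less than one because $d\ge1$. By (9),

$$\ell(\mathbf B)^2\le\binom{j+d}{j}(d+1)^{-j}=\prod_{i=1}^j\frac{d+i}{i(d+1)}\le1.$$

Lemma 3 applies.

*Case 2).* Put $\rho=(n+1)/2\ge2$ and $c=\rho/(\rho+d-1)<1$. The cone $\mathcal K_\infty(1/\rho)$ is defined by the inequalities $x_l\ge0$ and $\mathbf 1^T\mathbf x\ge\rho x_l$. By Farkas' lemma, (8) holds with $\mathcal B$ consisting of the unit-sum vectors

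$$\mathbf b_l=c(\mathbf 1^T/\rho-\mathbf e_l),\qquad \|\mathbf b_l\|_2^2=\frac{\rho^2+d-1}{(\rho+d-1)^2}<1.$$

Restrict $j$ of these vectors to $j+d$ coordinates. We may assume that they are distinct, since repeated rows give $\ell(\mathbf B)=0$. A row $\mathbf b_l$ becomes constant if coordinate $l$ is deleted. Two constant rows also give $\ell(\mathbf B)=0$. If exactly one row is constant, subtracting it from the others gives

$$\ell(\mathbf B)=\frac{c^j(d+1)}{\rho}\le\frac{d+1}{\rho+d-1}\le1.$$

Suppose that no row is constant. The minor on the $j$ coordinates indexing the rows has absolute value $c^j|1-j/\rho|$. Each of the $jd$ minors obtained by exchanging one column has absolute value $c^j/\rho$. All other minors have two equal columns. Therefore

$$\ell(\mathbf B)=c^j\left(|1-j/\rho|+jd/\rho\right).\tag{13}$$

Since $d\ge3$, the binomial theorem gives

$$c^{-j}\ge1+\frac{j(d-1)}\rho+\frac{2j(j-1)}{\rho^2}.$$

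For $j\le\rho$, the first two terms on the right equal the bracket in (13). For $j>\rho$, the right side exceeds that bracket by $2[(j-\rho)^2+j(\rho-1)]/\rho^2$. Hence $\ell(\mathbf B)\le1$, and Lemma 3 applies.

*Sharpness.* It suffices to consider $\mathcal K=\mathcal K_2(\gamma)$ with $1/\sqrt N<\gamma<1/\sqrt{n-1}$, or $\mathcal K=\mathcal K_\infty(\beta)$ with $1/N<\beta<2/(n+1)$. Take $\mathbf x\in\{0,1,2\}^N$ with $n-1$ ones, and with no two in the first case and one two in the second. Then $\mathbf x\notin\mathcal K$.

Choose $\mathbf g$ nonnegative on $\mathcal K$ with $\mathbf{gx}<0$. Since $\mathbf 1$ is interior to $\mathcal K$, we can normalize so that $\mathbf{g1}=1$. Lemma 4, applied to $\operatorname{conv}(\mathbf e_1,\dots,\mathbf e_N,\mathbf g)$, gives a source cone that contains $\mathcal K$ but not $\mathbf x$. By Theorem 1, it is not $n$-identifying. ∎

**Lemma 5:** Let $1\le r\le N$ and $\rho=1+\Lambda(r-1)$. Suppose that every set of $r$ coordinates is the support of a vector in $\mathcal C(\mathbf S)$ whose nonzero entries differ by a factor of at most $\Lambda$. If $\mathbf g\in\mathcal P$ has a negative entry, there is $\mu>0$ such that

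$$\mathbf{gx}\ge\mu(\|\mathbf x\|_1-\rho\|\mathbf x\|_\infty)\quad\text{for all }\mathbf x\ge0.\tag{14}$$

*Proof.* Order the entries as $g_1\le\dots\le g_N$, and put $\mu=g_r$. Among the first $r$ entries, let $a$ be the sum of the positive ones and $-b$ the sum of the negative ones. The hypothesis gives $0<b\le\Lambda a$. Hence $\mu>0$, and $a\le(r-1)\mu$ because $g_1<0$. It follows that

$$\sum_{l\le r}(\mu-g_l)=r\mu-a+b\le r\mu+(\Lambda-1)(r-1)\mu=\rho\mu.$$

Now write $\mathbf{gx}=\mu\|\mathbf x\|_1+\sum_l(g_l-\mu)x_l$ and drop the nonnegative terms with $l>r$. ∎

*Proof of Corollary 1.* By Lemma 5 and (3), $\mathcal C(\mathbf S)\supseteq\mathcal K_\infty(1/\rho)$. The lower bound on $n$ gives $n\ge3$ and $2/(n+1)\le1/\rho$. Apply case 2) of Theorem 3. ∎

## Appendix E: Proof of Theorem 4

*Proof of part 1).* Consider an update of row $i$, and let $\phi(\mathbf g)$ be the distance from $\mathbf{gS}$ to the span of the other outputs. The objective is a positive multiple of $\phi(\mathbf g)^2$. Some source lies outside that span, so the new row $\mathbf g^*$ has $\phi(\mathbf g^*)>0$. Thus the rank remains $n$.

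*i) Updates with $i<n$ in the first sweep:* Let $\mathbf z$ be the unit column vector along the component of $\mathbf g^*\mathbf S$ orthogonal to the other outputs. Put $\mathbf u=\mathbf{Sz}/\phi(\mathbf g^*)$. Then

$$\mathbf g^*\mathbf u=1,\qquad \mathbf g_n\mathbf u=0,\qquad |u_l|\le\phi(\mathbf e_l)/\phi(\mathbf g^*)\le1.$$

So $\mathbf x=\mathbf 1-\mathbf u$ lies in $[0,2]^N$, with $\mathbf g^*\mathbf x=0$ and $\mathbf g_n\mathbf x=1$. Row $n$ still has its initial value, and hence

$$\|\mathbf x\|_1>2r\ge r\|\mathbf x\|_\infty.$$

By $E_{r+1}$, Lemma 5 applies with $\Lambda=1$ and $\rho=r$. A negative entry of $\mathbf g^*$ would therefore give $\mathbf g^*\mathbf x>0$, a contradiction. Thus $\mathbf g^*$ is a convex combination of unit vectors. Being a vertex of $\mathcal P$, it is one of them.

*ii) All later updates:* The other rows are now distinct unit vectors, indexed by a set $R$ of size $n-1$. For $l\notin R$, let $\tilde{\mathbf s}_l$ be the component of $\mathbf s_l$ orthogonal to the sources in $R$. These vectors are linearly independent. Since $N-n+1\le N-r$, condition $E_{r+1}$ gives

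$$\phi(\mathbf g^*)=\Big\|\sum_{l\notin R}g_l^*\tilde{\mathbf s}_l\Big\|_2\le\sum_{l\notin R}|g_l^*|\,\phi(\mathbf e_l)\le\max_l\phi(\mathbf e_l).$$

Optimality forces equality throughout, so $|g_l^*|=1$ for some $l$. The initial row sums to one and has entries below $1/(2r)$, so $N>2r$ and $N-r\ge2$. Hence $\|\mathbf g^*\|_{(2)}\le1$. All other entries vanish, and $\mathbf g^*=\mathbf e_l$. The rows are distinct because the rank is $n$. ∎

*Proof of part 2).* The bound is trivial for $N\le3r$, so assume $N>3r$. The initial matrix has rank $n$ almost surely.

Let $\Delta$ be the unit simplex, and let $\mathcal Q$ be the set of unit-sum vectors in which any $r$ entries have a nonnegative sum. Then $\Delta\subseteq\mathcal P\subseteq\mathcal Q$. In the region $g_1\le\dots\le g_N$, use the coordinates $t_j=g_{j+1}-g_j\ge0$. There, $\Delta$ is given by $\sum_j(N-j)t_j\le1$. The set $\mathcal Q$ is given by the same inequality with $N-j$ replaced by $j(N-r)/r$ for $j<r$. Both sets are invariant under permutations, so

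$$\frac{\operatorname{vol}\mathcal Q}{\operatorname{vol}\Delta}=\prod_{j=1}^{r-1}\frac{r(N-j)}{j(N-r)}\le\frac{(2r)^{r-1}}{(r-1)!}\le(2e)^{r-1}.\tag{15}$$

For $\mathbf g\in\mathcal Q$, the $N-r$ largest entries sum to at most one. The $r$th smallest entry is therefore at most $1/(N-r)$. Put $s=1/(2r)-1/(N-r)>0$. If $g_l\ge1/(2r)$, subtracting $s$ from $g_l$ leaves the $r$ smallest entries unchanged. Hence

$$\{\mathbf g\in\mathcal Q:g_l\ge1/(2r)\}\subseteq s\mathbf e_l+(1-s)\mathcal Q.$$

By (15) and a union bound, the initial row $\mathbf g_n$ violates the hypothesis of part 1) with probability at most

$$N(2e)^{r-1}(1-s)^{N-1}\le Ne^{2r-2}e^{2-N/(2r)}.$$

This proves (6). ∎
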